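# Curvature and the robustness of SIPIC preconditioning for the finite cell method

Claude

*Autonomous unpublished manuscript*

## Abstract

The SIPIC preconditioner for the finite cell method rescales the basis and orthonormalizes functions that are found, two at a time, to be almost parallel. A near linear dependence can involve many functions, so it is not evident that a pairwise test should suffice. We study when it does for the Poisson problem on a smooth domain, discretized with uniform tensor-product B-splines of any degree and continuity. Nitsche conditions are imposed on a strictly convex part of the boundary, and Neumann conditions elsewhere.

In two dimensions, for almost every orientation of the grid, the preconditioned condition number is $O(h^{-2})$ uniformly over all translations of the grid. Nothing is assumed about the size or shape of the trimmed cells. In three dimensions the same holds apart from a bounded number of small eigenvalues, which can only be caused by saddle points whose normal is a grid direction. One extra block of bounded size per such point removes them. Saddle points do defeat the pairwise test: for maximally smooth splines and thresholds above $1/\sqrt2$, SIPIC is robust for almost every orientation if and only if the Gaussian curvature of the boundary is nowhere negative.

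## 1 Introduction

The finite cell method (FCM, [2]) discretizes a boundary value problem on a structured grid that ignores the boundary. Together with B-splines, it allows trimmed and scanned geometries to be analyzed without meshing. The price is that a basis function can overlap the domain in an arbitrarily small set.

De Prenter, Verhoosel, van Zwieten and van Brummelen [1] showed that, for shape-regular cuts, the condition number grows at least like $\eta^{-(2p+1-2/d)}$. Here $\eta$ is the smallest volume fraction, $p$ the degree and $d$ the dimension. As a remedy they introduced the *Symmetric Incomplete Permuted Inverse Cholesky* (SIPIC) preconditioner. It scales the system matrix to unit diagonal and orthonormalizes basis functions that are linked by an entry exceeding a threshold $\gamma$. In their experiments with a local Nitsche parameter, this removed the dependence on $\eta$.

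The related results fall into three groups:

- *Stabilization:* Ghost penalties [3] and extended B-splines [4] give condition number bounds that do not depend on the cut, but they change the discrete problem. See [5] for a review.
- *Diagonal scaling:* Mößner and Reif [6] proved that normalized B-splines are stable in Lebesgue norms on a domain, once certain improper B-splines are left out. Lehrenfeld and Reusken [7] analyzed diagonal scaling for linear unfitted elements. Voet, Möller, Antolin and Vuik [8] derived scaling relations for particular cuts in one and two dimensions. They found that scaling suffices in one dimension for B-splines of any continuity.
- *Blocks and deflation:* SIPIC can overlook dependencies, which motivated the Schwarz preconditioners of [9]. Counterexamples for SIPIC, with both Lagrange and spline bases, and for Schwarz block selections are given in [8], where deflation is proposed instead.

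SIPIC is thus known to work in many computations and to fail in some. To our knowledge no upper bound has been proved for its condition number, and no property of the domain has been identified that separates the two outcomes.

In this work we show that, for B-splines on smooth domains in generic orientation, that property is curvature. Scaled B-splines become nearly dependent only where the domain is cut in short chords parallel to a grid direction. Near a given cell these chords normally gather around a single point, and the affected functions are then almost multiples of one another. At a saddle, two such points can lie in one support. Three functions can then be nearly dependent although no two are parallel. This is the only obstruction, and it accounts for a bounded number of eigenvalues.

Section 2 describes the method and states the results. Section 3 classifies the local dependencies, and Section 4 derives the eigenvalue bounds. Saddle points are treated in Section 5, and conclusions are drawn in Section 6. Appendix A bounds the penalty term, and Appendix B shows that almost every orientation is covered.

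## 2 The finite cell method

### 2.1 Model problem and weak form

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected domain with $C^\infty$ boundary $\Gamma$. Write $\Omega=\{F>0\}$, where $F$ is the signed distance near $\Gamma$. We consider Poisson's equation with Dirichlet conditions on a nonempty relatively open set $\Gamma^D\subset\Gamma$ and Neumann conditions on the remainder.

An *orientation* is a choice of orthonormal axes $e_1,\dots,e_d$. In these axes the grid has vertices $z+h\mathbb Z^d$, and $z$ is its *position*. The space $V_h$ is spanned by the tensor-product B-splines $\phi_\alpha$ of degree $p\ge1$ and continuity $C^k$, $0\le k\le p-1$, that do not vanish identically on $\Omega$.

For an open cell $T$, put $\Gamma_T^D=\Gamma^D\cap T$. The bilinear form and the local stabilization parameter are those of [1]:

$$
\mathcal F(v,w)=\int_\Omega\nabla v\cdot\nabla w+\sum_T\int_{\Gamma^D_T}\big(\beta_Tvw-v\,\partial_nw-w\,\partial_nv\big),
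\qquad
\beta_T=2\sup_{v}\frac{\|\partial_nv\|^2_{L^2(\Gamma_T^D)}}{\|\nabla v\|^2_{L^2(\Omega\cap T)}} .
\tag{2.1}
$$

The supremum is over the $v\in V_h$ that are not constant on $T$. By the Cauchy–Schwarz and Young inequalities, the contribution of each cell satisfies

$$
\mathcal F_T(v,v)\simeq\|\nabla v\|^2_{L^2(\Omega\cap T)}+\Pi_T(v),
\qquad \Pi_T(v)=\beta_T\|v\|^2_{L^2(\Gamma_T^D)},
\tag{2.2}
$$

with constants $1\pm1/\sqrt2$. We write $\|v\|_{\mathcal F}^2=\mathcal F(v,v)$ and denote the system matrix by $\mathbf A$. Integration and arithmetic are exact.

### 2.2 The SIPIC preconditioner

Fix $\gamma\in(0,1)$. SIPIC starts from the partition of the basis into singletons. In each pass it orthonormalizes the functions within each group. It then merges two groups if they contain orthonormalized functions whose $\mathcal F$-inner product exceeds $\gamma$ in modulus. It stops when nothing is merged [1, Algorithm 1].

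Let $\Sigma$ be the final partition and $\mathbf S$ the resulting change of basis. For $v=\sum c_\alpha\phi_\alpha$ and an index set $\sigma$, put $v_\sigma=\sum_{\alpha\in\sigma}c_\alpha\phi_\alpha$. The eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $\mathbf{SAS}^T$ are the min–max values of

$$
\frac{\|v\|_{\mathcal F}^2}{\sum_{\sigma\in\Sigma}\|v_\sigma\|^2_{\mathcal F}} .
\tag{2.3}
$$

We call a partition *admissible* if $\phi_\alpha$ and $\phi_\beta$ lie in the same group whenever

$$
|\mathcal F(\phi_\alpha,\phi_\beta)|>\gamma\|\phi_\alpha\|_{\mathcal F}\|\phi_\beta\|_{\mathcal F}.
$$

The first pass produces an admissible partition, and merging preserves this property. Our upper bounds use nothing else about $\Sigma$.

### 2.3 Assumptions and estimates

A *pole* is a point of $\Gamma$ whose normal is parallel to an axis. Let $H$ be the Hessian of $F$ in the other $d-1$ coordinates at that point. A *saddle pole* is a pole at which $H$ is indefinite. These occur only for $d=3$.

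We make three assumptions:

1. $H$ is nonsingular at every pole. In particular, there are finitely many poles.
2. There is no point of $\Gamma$ and no index $j$ with $\partial_jF=\partial_j^2F=\partial_j^3F=0$.
3. At every point of $\overline{\Gamma^D}$, the Hessian of $F$ is negative definite on the span of those axes that are tangent to $\Gamma$ there.

Assumptions 1 and 2 hold for almost every orientation of every smooth domain (Appendix B). Assumption 3 holds for every orientation if $\Omega$ is *strictly convex along* $\overline{\Gamma^D}$, meaning that the principal curvatures are positive there. The Neumann boundary may be nonconvex. None of the assumptions involves the position $z$.

**Theorem 1.** *Under Assumptions 1–3, for any $p$, $k$ and $\gamma$, there are $c,C,h_0>0$ and an integer $m\ge0$ such that, for all $h\le h_0$ and all positions $z$,*

$$
\lambda_{m+1}\ge ch^2,\qquad \lambda_n\le(p+1)^d .
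$$

*One can take $m=0$, so that $\kappa_2(\mathbf{SAS}^T)\le Ch^{-2}$, in each of the following cases:*

- *(a) There is no saddle pole. This is always so for $d=2$.*
- *(b) Every saddle pole has distance at least $Ch^2$ from the grid planes parallel to its tangent plane.*
- *(c) For every saddle pole, the basis functions whose supports come within $Ch$ of it are merged into one group.*

The order $h^{-2}$ is that of boundary-fitted finite elements. Case (b) covers all but a fraction $O(h)$ of the positions. Case (c) adds a bounded number of blocks of bounded size.

**Theorem 2.** *Let $d=3$, $k=p-1$ and $\gamma>1/\sqrt2$, and let Assumption 3 hold. Suppose there is a saddle pole with normal $\pm e_3$ at which*

$$
H_{11}<0,\qquad \frac{p-1}{p+1}<\Big|\frac{H_{12}}{H_{11}}\Big|<1 .
\tag{2.4}
$$

*Then for every sufficiently small $h$ there are positions $z_\epsilon=z_0+O(\epsilon)$ with $\kappa_2(\mathbf{SAS}^T)\ge c_h\epsilon^{-p}$ as $\epsilon\downarrow0$, where $c_h>0$.*

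Call SIPIC *robust* for an orientation if $\sup_z\kappa_2(\mathbf{SAS}^T)=O(h^{-2})$ as $h\to0$.

**Corollary 3.** *Let $\Omega$ be strictly convex along $\overline{\Gamma^D}$.*

- *For $d=2$, SIPIC is robust for almost every orientation.*
- *For $d=3$, $k=p-1$ and $\gamma>1/\sqrt2$, it is robust for almost every orientation if and only if the Gaussian curvature of $\Gamma$ is nowhere negative.*

The threshold $\gamma=0.9$ used in [1] lies in this range.

## 3 Quasi linear dependencies: sources and detection

We now work in *cell units*, in which the grid is $\mathbb Z^d$ and $\Omega=\{f>0\}$ with $f(x)=h^{-1}F(z+hx)$. This does not change (2.3). Near $\Gamma$ we have $|\nabla f|=1$ and $D^lf=h^{l-1}D^lF$.

Throughout, $h$ is sufficiently small. The symbols $\lesssim$ and $\simeq$ hide constants that depend only on $\Omega$, $\Gamma^D$, the orientation and $p$. A small parameter $\varepsilon>0$ will be chosen in terms of $\gamma$, and dependence on it is marked by $\lesssim_\varepsilon$. We abbreviate $\hat t=\min(1,t)$.

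### 3.1 Univariate estimates

Let $b_i$ be the univariate B-splines. The support $Q_i$ has length between $1$ and $p+1$. Let $a$ be its left end, where $b_i$ vanishes to some order $r\in\{1,\dots,p\}$. There are finitely many shapes, each positive inside its support. Hence $b_i(x)\simeq(x-a)^r$ on $Q_i$ up to distance $1/4$ from its right end, and

$$
\int_a^{a+\tau}b_i^2\simeq\hat\tau^{2r+1},\qquad
\int_a^{a+\tau}(b_i')^2\simeq\hat\tau^{2r-1},\qquad
|b_i'(x)|\lesssim\frac{b_i(x)}{\operatorname{dist}(x,\partial Q_i)} .
\tag{3.1}
$$

The same statements hold from the right end.

For $u=\sum c_ib_i$ with knots $t_i$, the de Boor–Fix formula [10, Ch. IX] reads

$$
c_i=\frac1{p!}\sum_{l=0}^p(-1)^{p-l}\psi_i^{(p-l)}(y)\,u^{(l)}(y),
\qquad \psi_i(y)=\prod_{l=1}^p(t_{i+l}-y).
\tag{3.2}
$$

It holds at every $y\in Q_i$, with one-sided derivatives taken from within $Q_i$ at knots. At $y=a$, the polynomial $\psi_i$ has a zero of order $p-r$, so only derivatives of order at most $r$ occur. At a knot interior to $Q_i$, it has a zero of order $p-k$, so only derivatives of order at most $k$ occur.

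We call an interval $I$ *short for $i$* if

$$
I\subset Q_i\quad\text{and}\quad |I|<\varepsilon\operatorname{dist}(I,\partial Q_i).
$$

By (3.1), $b_i$ is constant on such an interval up to a factor $1+O(\varepsilon)$. Part (a) of the next lemma is the type of estimate on which [6] is based.

**Lemma 4.** *Let $I'\subset I$ be intervals, with $I'$ in one cell and $|I'|\gtrsim|I|$.*

- *(a) If $I\subset Q_i$ is not short for $i$, then $\|c_ib_i\|_{L^\infty(I)}\lesssim_\varepsilon\|u\|_{L^\infty(I')}$ and $\|c_ib_i\|_{L^2(I)}\lesssim_\varepsilon\|u\|_{L^2(I)}$.*
- *(b) If $I\subset Q_i$ reaches an end of $Q_i$, then $\|c_ib_i\|_X\lesssim\|u\|_X$ for $X=L^2(I)$ and for $X=H^1(I)$.*
- *(c) If $\pi$ is the set of all $i$ for which $I$ is short, then $\|u_\pi\|_{L^\infty(I)}\lesssim_\varepsilon\|u\|_{L^\infty(I')}$.*

*Proof.* (a) Let $\tau=|I|$, and suppose $a$ is the nearer end of $Q_i$. Then $I\subset[a,a+(1+1/\varepsilon)\tau]$.

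If this interval lies in one cell, scaling of polynomial norms gives $|u^{(l)}(a^+)|\lesssim_\varepsilon\tau^{-l}\|u\|_{L^\infty(I')}$. By (3.2), $|c_i|\lesssim_\varepsilon\tau^{-r}\|u\|_{L^\infty(I')}$, while $b_i\lesssim_\varepsilon\tau^r$ on $I$. Otherwise $|I'|\gtrsim_\varepsilon1$, and we use (3.2) at a point of $I'$. The $L^2$ estimate follows because every $I\subset Q_i$ contains a suitable $I'$.

(b) The $L^2$ estimate is (a), applied with a fixed value of $\varepsilon$. Let $I=(a,a+\tau)$. The spline $u-u(a)$ has coefficient $c_i-u(a)$, and its $L^2(I)$ norm is at most $\tau\|u'\|_{L^2(I)}$. By (3.1), $\|b_i'\|_{L^2(I)}\lesssim\tau^{-1}\|b_i\|_{L^2(I)}$. Therefore

$$
\|c_ib_i'\|_{L^2(I)}\lesssim\|u'\|_{L^2(I)}+\tau^{1/2}|u(a)|\lesssim\|u\|_{H^1(I)} .
$$

(c) Suppose $\pi\neq\emptyset$, so that $|I|<1$. If $i\notin\pi$ and $I'\subset Q_i$, then $I\cap Q_i$ is not short for $i$. Subtracting these terms from $u$ and using (a) gives $\|u_\pi\|_{L^\infty(I')}\lesssim_\varepsilon\|u\|_{L^\infty(I')}$. The polynomial $q$ that equals $u_\pi$ on $I'$ obeys the same bound on $I$.

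It remains to treat a knot inside $I$. This knot is interior to $Q_i$ for all $i\in\pi$, so (3.2) gives $|c_i|\lesssim|I|^{-k}\|q\|_{L^\infty(I)}$ for those $i$. Since $u_\pi\in C^k$, on $I$ we get

$$
|u_\pi-q|\lesssim|I|^{k+1}\max_{i\in\pi}|c_i|\lesssim\|q\|_{L^\infty(I)}. \qquad\blacksquare
$$

### 3.2 Transversal and grazing directions

Let $T$ be a cell that meets $\Omega$. Let $N=N_T=\prod_jN_j$ be the closed cube consisting of $T$ and $p+1$ layers of cells around it. It contains the support of every B-spline that is nonzero on $T$.

Suppose $N$ meets $\Gamma$. Choose $x_0\in N\cap\Gamma$ and put $s_j=|\partial_jf(x_0)|$. Fix $M$, independent of $h$ and $N$, such that $|\nabla f-\nabla f(x_0)|\le Mh/3$ on $N$. Direction $j$ is *transversal* if $s_j\ge Mh$ and *grazing* otherwise. Let $J$ be the set of grazing directions. After reflecting and relabeling the axes, we have on $N$

$$
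\tfrac23s_j\le-\partial_jf\le\tfrac43s_j\quad(j\notin J),\qquad
|\partial_jf|\lesssim h\quad(j\in J),\qquad
-\partial_df\ge\tfrac12 .
\tag{3.3}
$$

Write $D_J^2f$ for the Hessian in the grazing directions. Every cube can be assigned one of four types:

- **Type I.** $N\subset\Omega$, or $J=\emptyset$, or $D_J^2f$ is positive definite on $N$.
- **Type II.** $J\ne\emptyset$, and the eigenvalues of $-D_J^2f$ are $\simeq h$ on $N$.
- **Type III.** $J=\{1\}$, and on $N$ the derivative $\partial_1^3f$ has one sign and varies by at most a factor $2$.
- **Type IV.** $|J|=2$, and $N$ lies within a bounded number of cells of a saddle pole.

Indeed, if $J=\{1\}$, Assumption 2 and compactness give $|\partial_1^2F|+|\partial_1^3F|\gtrsim1$ at $x_0$. This yields type I, II or III. If $|J|=2$, the normal at $x_0$ is within $O(h)$ of an axis. By Assumption 1, $x_0$ is then within a bounded number of cells of a pole, and the signature of $H$ yields type I, II or IV.

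By Assumption 3 and compactness, a cube that meets $\overline{\Gamma^D}$ has $J=\emptyset$ or can be assigned type II. We always make this choice.

Transversal directions can be removed one at a time. Let $P_i^jv$ be the part of $v$ with $\alpha_j=i$, where $Q_i\subset N_j$. If $j$ is transversal or $N$ has type I, then

$$
\|P^j_iv\|_{H^1(\Omega\cap N)}\lesssim\|v\|_{H^1(\Omega\cap N)} .
\tag{3.4}
$$

To see this, note that $f$ is monotone, convex or positive on each line in direction $j$. So every component of $\{f>0\}\cap Q_i$ on that line reaches an end of $Q_i$. Apply Lemma 4(b) to $v$ in $H^1$. Apply it in $L^2$ to the derivatives $\partial_lv$, $l\ne j$, which commute with $P_i^j$. Integrating over the lines gives (3.4).

For types II–IV, using (3.4) in all transversal directions leaves functions of the form

$$
w=u(x_J)\,\zeta(x_\perp).
$$

Here $u$ is a spline in the grazing variables, and $\zeta$ is one tensor-product B-spline in the transversal variables $x_\perp$. Let $a_\perp$ be the lower corner of the support of $\zeta$, and let $r_j$ be its vanishing orders there. Define

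$$
g(x_J)=f(x_J,a_\perp),\qquad
\Psi(t)=\tau_d^{-2}\prod_{j\notin J}\tau_j^{2r_j+1},\qquad \tau_j=\min(1,t/s_j),
$$

with $\Psi(t)=0$ for $t\le0$. The function $\Psi$ is continuous and nondecreasing, and $\Psi(2t)\lesssim\Psi(t)$.

**Lemma 5.** *With $N_J=\prod_{j\in J}N_j$,*

$$
\|\nabla w\|^2_{L^2(\Omega\cap N)}\simeq\|w\|^2_{H^1(\Omega\cap N)}\simeq\int_{N_J}u^2\,\Psi(g)=:\|u\|_g^2 .
$$

*The same holds when $x_J$ is restricted, in all three terms, to one cell of $N_J$.*

*Proof.* Fix $x_J$ with $g>0$, and put $\xi=x_\perp-a_\perp$. By (3.3), within the support of $\zeta$ the section of $\Omega$ contains the set where all $\xi_j<g/(4s_j)$. It is contained in the set where all $\xi_j<2g/s_j$.

Since $\tau_j\gtrsim\tau_d\simeq\hat g$, (3.1) shows that the integrals of $|\nabla\zeta|^2$ and $\zeta^2$ over the section are $\simeq\Psi(g)$ and $\simeq\hat g^2\Psi(g)$, respectively. It therefore suffices to prove, on each cell of $N_J$, that

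$$
\int|\nabla u|^2\hat g^2\Psi(g)\lesssim\int u^2\Psi(g).
$$

For $x$ in the cell with $g(x)>0$, take a cube $R_x$ in that cell with vertex $x$ and side $\hat g(x)/4$. On $R_x$ we have $g\simeq g(x)$, and the polynomial inverse inequality gives

$$
\hat g(x)^2|\nabla u(x)|^2\lesssim|R_x|^{-1}\int_{R_x}u^2 .
$$

Multiply by $\Psi(g(x))$, integrate over $x$, and exchange the integrals. The points $x$ with $y\in R_x$ lie in a ball of radius $O(\hat g(y))$ about $y$, which gives the claim. ∎

In the convex case, the intersection of $\Omega$ with a box is comparable to a box, however small or elongated it is.

**Lemma 6.** *Let $N$ have $J=\emptyset$ or be of type II. Let $Q\subset N$ be a closed axis-parallel box, possibly flat in transversal directions, with $\mu=\max_Qf>0$. Let $I_j$ be the smallest closed interval containing the $j$-th projection of $Q\cap\{f>0\}$. Then:*

- *$h|I_j|^2\lesssim\mu$ for all $j$, and $s_j|I_j|\lesssim\mu$ for $j\notin J$;*
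- *there is a box $\prod R_j\subset\prod I_j$ with $|R_j|\gtrsim|I_j|$ on which $f\ge\mu/2$.*

*Proof.* Let $x^*$ maximize $f$ on $Q$. For $x\in Q$ put $y=x-x^*$. Optimality gives $\partial_jf(x^*)y_j\le0$ for every $j$. Move from $x^*$ to $x$ first in the grazing directions, using Taylor's formula, and then in the transversal ones, using (3.3). This yields

$$
\mu-f(x)\simeq\sum_j\chi_j(y_j),\qquad \chi_j(t)=|\partial_jf(x^*)|\,|t|+ht^2 .
$$

In transversal directions the quadratic term is dominated by the linear one.

Hence $\chi_j\lesssim\mu$ on $I_j-x_j^*$, which proves the first assertion. For $0<\theta<1$ we have $\chi_j(\theta t)\le\theta\chi_j(t)$. Contracting $\prod I_j$ towards $x^*$ by a small fixed factor $\theta$ proves the second. ∎

### 3.3 Local stability

**Proposition 7.** *Let $\Sigma$ be admissible, and let $N_T$ be of type I, II or III. Then for all $v\in V_h$ and $\sigma\in\Sigma$,*

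$$
\|v_\sigma\|_{H^1(\Omega\cap T)}\le C_\gamma\|v\|_{H^1(\Omega\cap N_T)} .
\tag{3.5}
$$

*The same holds for type IV in cases (b) and (c) of Theorem 1.*

*Proof.* We distribute the B-splines that are nonzero on $\Omega\cap T$ over disjoint classes $\pi$ with two properties:

- (i) $\|v_\pi\|_{H^1(\Omega\cap T)}\lesssim_\varepsilon\|v\|_{H^1(\Omega\cap N)}$.
- (ii) The $\mathcal F$-angle $\vartheta$ between any two members of a class satisfies $\sin^2\vartheta\lesssim\varepsilon$.

Choose $\varepsilon$ so small that (ii) forces $|\cos\vartheta|>\gamma$. Then each class lies in one group of $\Sigma$. On $\Omega\cap T$, the function $v_\sigma$ is a sum of at most $(p+1)^d$ functions $v_\pi$, so (i) gives (3.5). The classes may depend on $T$.

**Type I.** The classes are singletons. Property (i) follows by applying (3.4) in all directions.

For the remaining types, the members of a class share the same factor $\zeta$. By (3.4) and Lemma 5, property (i) reduces to

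$$
\int_{T_J}u_\pi^2\,\Psi(g)\lesssim_\varepsilon\|u\|_g^2,
\tag{3.6}
$$

where $T_J$ is the projection of $T$. Indices below refer to the grazing variables only, and $b_\alpha$ denotes the corresponding product of univariate B-splines.

**Type II.** Here $g$ is concave. Put $K_\alpha=Q_\alpha\cap\{g>0\}$, with $Q_\alpha=\prod_{j\in J}Q_{\alpha_j}$, and consider the indices for which $K_\alpha$ meets $T_J$. Let $I_j$ be the closed projections of $K_\alpha$. Define the class of $\alpha$ as $\pi=\prod_{j\in J}\pi_j$, where

$$
\pi_j=\begin{cases}\{i: I_j\text{ is short for }i\}&\text{if }I_j\text{ is short for }\alpha_j,\\ \{\alpha_j\}&\text{otherwise.}\end{cases}
$$

We check that this defines a partition. If $I_j$ is short for $\alpha_j$, then $K_\alpha$ stays away from both faces of $Q_\alpha$ normal to $e_j$. Since $\{g>0\}$ is convex, $K_\alpha$ is unchanged when $Q_{\alpha_j}$ is replaced by $N_j$ in all such directions. It follows that $K_\beta=K_\alpha$ for every $\beta\in\pi$. Hence $\beta$ has the same class as $\alpha$.

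Let $\mu=\max_{Q_\alpha}g$. Lemma 6 provides a box $R'$ within one cell, with sides $\gtrsim|I_j|$, on which $g\ge\mu/2$. Apply Lemma 4(a) or (c) successively in each grazing direction. This gives

$$
\|u_\pi\|_{L^\infty(\prod I_j)}\lesssim_\varepsilon\|u\|_{L^\infty(R')} .
$$

Consequently

$$
\|u_\pi\|_g^2\le\Psi(\mu)\prod_j|I_j|\;\|u_\pi\|^2_{L^\infty(\prod I_j)}
\lesssim_\varepsilon\Psi(\mu/2)\int_{R'}u^2\le\|u\|_g^2,
$$

which proves (3.6).

For distinct $\alpha,\beta\in\pi$, the ratio $b_\alpha/b_\beta$ is constant on $K_\alpha$ up to a factor $1+O(\varepsilon)$. So $\|b_\alpha-\lambda b_\beta\|_g\lesssim\varepsilon\|b_\alpha\|_g$ for a suitable $\lambda$. By Lemma 5, this proves (ii) once we know that the penalty is harmless on the span of the class.

In a class with more than one member, $g$ has a zero in $N_J$, so $|g|\lesssim h$ by (3.3). Within $\Omega$, every $w$ in the span is therefore supported in the single layer of cells above $x_d=a_d$, and it vanishes on that plane. Estimate (A.2), which uses only Lemma 6, gives $\sum_{T'}\Pi_{T'}(w)\lesssim\|\partial_dw\|^2_{L^2(\Omega)}$. Hence $\|w\|_{\mathcal F}\simeq\|\nabla w\|_{L^2(\Omega)}$, and (ii) follows.

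**Type III.** There is no penalty on $N$. Consider the indices with $T_1\subset Q_i$ and $\|b_i\|_g>0$. We use the representation

$$
\|u\|_g^2=\int_0^\infty\int_{\{g>t\}}u^2\,dx\,d\Psi(t).
\tag{3.7}
$$

Since $g'''$ has no zero, $g$ has at most one interior local maximum point $a$. For $0<t<g(a)$, let $I_t$ be the component of $\{g>t\}$ that contains $a$. Every component of $\{g>t\}\cap Q_i$ either reaches an end of $Q_i$ or equals $I_t$.

Let $E_i$ be the set of $t$ for which $I_t$ is short for $i$. It is empty if $a$ does not exist. Call $i$ *concentrated* if

$$
\int_{E_i}\int_{I_t}b_i^2\,dx\,d\Psi(t)\ge(1-\varepsilon)\|b_i\|_g^2 .
\tag{3.8}
$$

The concentrated indices form one class, and the others are singletons.

If $i$ is not concentrated, then at least a fraction $\varepsilon$ of $\|b_i\|_g^2$ comes from intervals in (3.7) that are not short for $i$. Lemma 4(a) then gives $\|c_ib_i\|_g\lesssim_\varepsilon\|u\|_g$. On $T_1\cap\{g>0\}$, the concentrated part of $u$ equals $u$ minus these terms. Thus (3.6) holds for all classes.

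To prove (ii), let $i$ and $i'$ be concentrated. The intervals $I_t$ are nested, so we may assume $E_i\subset E_{i'}$.

We first show that, for $t\in E_{i'}$, the point $a$ has distance $\gtrsim|I_t|$ from both ends of $I_t$. On $I_t$, the function $g-t$ has maximum $\delta=g(a)-t$ and vanishes at both ends. A third divided difference gives $\min|g'''|\lesssim\delta|I_t|^{-3}$, and the same bound follows for $\max|g'''|$. Taylor's formula and the inverse inequality for quadratics now give $|g'|\lesssim\delta/|I_t|$ on $I_t$. Since $g$ drops by $\delta$ between $a$ and either end, the claim follows.

Put $\bar b_i=b_i/b_i(a)$ and $\nu(E)=\int_E|I_t|\,d\Psi(t)$. On the side of $a$ facing away from the nearer end of $Q_i$, we have $\bar b_i\gtrsim1$ over a distance $1/4$. Hence

$$
\int_{I_t}\bar b_i^2\gtrsim|I_t|\qquad(t\in E_{i'}).
$$

Together with (3.8), this yields

$$
\|\bar b_i\|_g^2\simeq\nu(E_i),\qquad
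\nu(E_{i'}\setminus E_i)\lesssim\varepsilon\,\nu(E_i),\qquad
\|\bar b_{i'}\|_g^2\simeq\nu(E_{i'})\simeq\nu(E_i).
$$

On $I_t$ with $t\in E_i$, both $\bar b_i$ and $\bar b_{i'}$ equal $1+O(\varepsilon)$. All other contributions to their squared norms in (3.7) are $O(\varepsilon\,\nu(E_i))$. Therefore

$$
\|\bar b_i-\bar b_{i'}\|_g^2\lesssim\varepsilon\|\bar b_i\|_g^2,
$$

and Lemma 5 gives (ii).

**Type IV.** In case (c), with $C$ large enough, $v_\sigma$ equals $v$ or $0$ on $T$, so (3.5) is trivial.

In case (b), the height of $x_0$ differs from that of the pole by $O(h)$ cell units, and the oscillation of $g$ on $N_J$ is $O(h)$. For $C$ large enough, $g$ is therefore either negative on $N_J$ or constant up to a factor $2$. Then $\Psi(g)$ is zero or comparable to a constant. Singletons satisfy (3.6) by Lemma 4(b) with $I=Q_i$. ∎

## 4 Condition number analysis

We now prove Theorem 1.

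Each $\mathcal F_T$ is positive semidefinite, and at most $(p+1)^d$ of the functions $v_\sigma$ are nonzero on $T$. The Cauchy–Schwarz inequality gives

$$
\|v\|_{\mathcal F}^2\le(p+1)^d\sum_\sigma\|v_\sigma\|_{\mathcal F}^2 ,
$$

so $\lambda_n\le(p+1)^d$.

For the lower bound, let $U$ be a strip along $\Gamma$ whose width is a sufficiently large fixed number of cells. Appendix A establishes the Poincaré inequalities

$$
\|v\|^2_{H^1(\Omega)}\lesssim h^{-2}\|v\|_{\mathcal F}^2,\qquad
\|v\|^2_{H^1(\Omega\cap U)}\lesssim h^{-1}\|v\|_{\mathcal F}^2 .
\tag{4.1}
$$

It also shows that every admissible partition satisfies

$$
\sum_\sigma\sum_T\Pi_T(v_\sigma)\le C_\gamma\Big(\sum_T\Pi_T(v)+h^{-1}\|v\|^2_{H^1(\Omega\cap U)}\Big).
\tag{4.2}
$$

Suppose that (3.5) holds for a given $v$ on every cell. The cubes $N_T$ have bounded overlap, so

$$
\sum_\sigma\|\nabla v_\sigma\|^2_{L^2(\Omega)}\le C_\gamma\|v\|^2_{H^1(\Omega)} .
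$$

Combining this with (2.2), (4.1) and (4.2), we obtain

$$
\sum_\sigma\|v_\sigma\|_{\mathcal F}^2\le C_\gamma h^{-2}\|v\|_{\mathcal F}^2 .
\tag{4.3}
$$

In cases (a)–(c), Proposition 7 gives (3.5) for all $v$. Hence $\lambda_1\ge ch^2$.

In general, the number of B-splines that are nonzero on some cell of type IV is bounded by an integer $m$ independent of $h$ and $z$. If the coefficients of these B-splines vanish, then (3.5) holds trivially on those cells. Thus (4.3) holds on a subspace of codimension at most $m$. The Courant–Fischer theorem gives $\lambda_{m+1}\ge ch^2$. ∎

The orthonormalization step cannot be omitted on any domain covered by Theorem 1. The highest point of $\overline\Omega$ in direction $e_d$ is a pole with negative definite $H$. Let a grid plane cut off a shrinking cap there, above the middle of a cell face. The type II argument produces at least two basis functions whose angle tends to zero. After diagonal scaling alone, the smallest eigenvalue therefore tends to zero.

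## 5 Saddle points

### 5.1 A support that contains two tips

We prove Theorem 2, starting in physical coordinates centered at the pole. Locally $\Omega=\{x_3<G(x_1,x_2)\}$, with $G(0)=0$, $\nabla G(0)=0$ and $D^2G(0)=H$. By Assumption 3, the pole is not in $\overline{\Gamma^D}$.

Since $H_{11}<0$, the function $G(\cdot,y)$ has a unique maximum point $\xi(y)$ near $0$. Denote the maximum value by $\rho(y)$. Then

$$
\xi'(0)=-\frac{H_{12}}{H_{11}},\qquad \rho'(0)=0,\qquad \rho''(0)=\frac{\det H}{H_{11}}>0 .
$$

After a reflection we may assume $\xi'(0)>0$.

For small $h$ there are $y_1<0<y_2$ with

$$
y_2-y_1=(p+1)h,\qquad \rho(y_1)=\rho(y_2)=:t_0 .
$$

They satisfy $\rho'(y_1)<0<\rho'(y_2)$. By (2.4), the difference $\xi(y_2)-\xi(y_1)$ lies strictly between $(p-1)h$ and $(p+1)h$.

Choose $z_0$ so that $x_2=y_1$ and $x_3=t_0$ are grid planes. Choose its first component so that, in cell units, $\xi(y_1)$ and $\xi(y_2)$ become points

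$$
a_1\in(0,1),\qquad a_2\in(p,p+1).
$$

From now on $h$ is fixed, and constants may depend on it.

Let $b_i$ have support $[i,i+p+1]$ in the first coordinate. Let $\zeta(x_2,x_3)$ be the B-spline whose physical support is $[y_1,y_2]\times[t_0,t_0+(p+1)h]$. Put $\phi_i=b_i\zeta$ for $|i|\le p$. The union of their supports meets $\overline\Omega$ in exactly two points, $(\xi(y_1),y_1,t_0)$ and $(\xi(y_2),y_2,t_0)$.

Now lower the grid by $\epsilon$ and shift it by $\theta$ in the second coordinate, moving the B-splines with it. The union of the supports meets $\Omega$ in two tips $K_1$ and $K_2$. Because $\rho'(y_1)<0<\rho'(y_2)$, the tip $K_1$ disappears at a shift $\theta_+\simeq\epsilon$, and $K_2$ disappears at a shift $\theta_-$ with $-\theta_-\simeq\epsilon$. By continuity, some $\theta\in(\theta_-,\theta_+)$ gives

$$
\|\nabla\phi_0\|_{L^2(K_1)}=\|\nabla\phi_0\|_{L^2(K_2)}>0 .
\tag{5.1}
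$$

This defines $z_\epsilon$. On $K_l$ we have $|x_1-a_l|\lesssim\sqrt\epsilon$, and the extent of $K_l$ in the other two directions is $O(\epsilon)$.

### 5.2 The dependence is not detected

Split the basis into four parts, with spans

$$
W_0=\operatorname{span}\phi_0,\qquad
W_1=\operatorname{span}\{\phi_i:-p\le i<0\},\qquad
W_2=\operatorname{span}\{\phi_i:0<i\le p\},
$$

and $W_3$ spanned by all other basis functions.

Within $\Omega$, functions in $W_1$ are supported on $K_1$ and functions in $W_2$ on $K_2$. These two spaces are therefore orthogonal. By (5.1), the cosine of the angle between $W_0$ and either of them is at most $1/\sqrt2$.

Next consider a B-spline of $W_3$ that is nonzero on $K_l$. Its support contains the cell below the tip, or the neighboring cell across the end of the $x_2$-support of $\zeta$. Each of these cells contains a ball in $\Omega$ of radius independent of $\epsilon$. For the second cell, this follows from the sign of $\partial_2G(\xi(y_l),y_l)=\rho'(y_l)$.

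The corresponding coefficients of any $w\in W_3$ are thus bounded by $C\|w\|_{L^2(\Omega)}$. By (4.1), whose proof does not use Assumptions 1 and 2, they are bounded by $C\|w\|_{\mathcal F}$. Hence

$$
\|\nabla w\|_{L^2(K_1\cup K_2)}\lesssim|K_1\cup K_2|^{1/2}\|w\|_{\mathcal F} .
$$

So the cosine of the angle between $W_3$ and $W_0+W_1+W_2$ tends to zero with $\epsilon$.

For small $\epsilon$, no two unit functions from different spaces $W_l$ have inner product exceeding $\gamma$ in modulus. By induction over the passes, SIPIC never merges groups from different parts. In particular, $\{\phi_0\}$ is a group of the final partition.

The three spaces $W_0,W_1,W_2$ are nevertheless almost dependent. By Marsden's identity [10, Ch. IX], the coefficient of $b_0$ in $(x_1-a)^p$ is $\prod_{l=1}^p(l-a)$. This is nonzero for $a=a_1$ and $a=a_2$. Moreover, $b_0$ is the only B-spline that is nonzero on both $(0,1)$ and $(p,p+1)$.

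There is therefore a spline $u=\sum_{|i|\le p}c_ib_i$, with $c_0=1$, that equals a multiple of $(x_1-a_1)^p$ on $(0,1)$ and a multiple of $(x_1-a_2)^p$ on $(p,p+1)$. On the tips,

$$
|u|\lesssim\epsilon^{p/2},\qquad |u'|\lesssim\epsilon^{(p-1)/2},\qquad
\zeta\lesssim\epsilon|\partial_3\zeta|,\qquad b_0\simeq1 .
$$

Thus $v=u\zeta$ satisfies $|\nabla v|\lesssim\epsilon^{p/2}|\nabla\phi_0|$ on the tips. By (2.3),

$$
\lambda_1\le\frac{\|v\|_{\mathcal F}^2}{\|\phi_0\|_{\mathcal F}^2}\lesssim\epsilon^p .
$$

Since $\mathbf{SAS}^T$ has unit diagonal, $\lambda_n\ge1$. This proves Theorem 2. ∎

### 5.3 The curvature criterion

We prove Corollary 3. If $d=2$, or if the Gaussian curvature is nowhere negative, there are no saddle poles. Theorem 1(a) and Appendix B then give robustness for almost every orientation.

Conversely, suppose the Gaussian curvature is negative at some point, and take $e_3$ normal to $\Gamma$ there. Rotate $e_1$ in the tangent plane, from the eigenvector of the negative eigenvalue of $H$ towards a direction in which $H_{11}=0$. During this rotation $H_{11}<0$, and $|H_{12}/H_{11}|$ passes continuously from $0$ to $\infty$. So (2.4) holds for some orientation.

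The Gauss map is a local diffeomorphism at this point. The pole and the strict inequalities (2.4) therefore persist for all nearby orientations. By Theorem 2, on this open set of orientations, $\sup_z\kappa_2(\mathbf{SAS}^T)=\infty$ for every sufficiently small $h$. ∎

## 6 Concluding remarks

Under Assumptions 1–3, the pairwise test of SIPIC finds every near dependence of B-splines that would spoil the $O(h^{-2})$ condition number, except at saddle poles. The shape regularity assumed in the analysis of [1] is not needed: slivers, small caps and disconnected trimmed cells are all included.

Saddle poles cause at most a bounded number of outlying eigenvalues, and only for a fraction $O(h)$ of the grid positions. A fixed number of additional blocks removes them. That SIPIC can fail was already known [8, 9]. Theorem 2 shows that, for maximally smooth splines, negative curvature forces a failure on arbitrarily fine grids and for an open set of orientations. By the Gauss–Bonnet theorem, this includes every smooth solid with a handle, such as a full solid torus, when $\Gamma^D$ is as in Corollary 3.

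The constants depend on the domain, the orientation, the degree and the threshold, and we have not tracked them. Nor have we bounded the size of the groups that SIPIC forms. Domains with edges or corners, Lagrange bases, and Dirichlet boundaries that violate Assumption 3 are outside the scope of the results.

## References

[1] F. de Prenter, C.V. Verhoosel, G.J. van Zwieten, E.H. van Brummelen. Condition number analysis and preconditioning of the finite cell method. *Comput. Methods Appl. Mech. Engrg.* 316 (2017), 297–327. arXiv:1601.05129.

[2] J. Parvizian, A. Düster, E. Rank. Finite cell method. *Comput. Mech.* 41 (2007), 121–133.

[3] E. Burman. Ghost penalty. *C. R. Math.* 348 (2010), 1217–1220.

[4] K. Höllig, U. Reif, J. Wipper. Weighted extended B-spline approximation of Dirichlet problems. *SIAM J. Numer. Anal.* 39 (2001), 442–462.

[5] F. de Prenter, C.V. Verhoosel, E.H. van Brummelen, M.G. Larson, S. Badia. Stability and conditioning of immersed finite element methods: analysis and remedies. arXiv:2208.08538.

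[6] B. Mößner, U. Reif. Stability of tensor product B-splines on domains. *J. Approx. Theory* 154 (2008), 1–19.

[7] C. Lehrenfeld, A. Reusken. Optimal preconditioners for Nitsche-XFEM discretizations of interface problems. *Numer. Math.* 135 (2017), 313–332.

[8] Y. Voet, M. Möller, P. Antolin, C. Vuik. Deflation-based preconditioning for immersed finite element methods and immersogeometric analysis. arXiv:2604.12848.

[9] F. de Prenter, C.V. Verhoosel, E.H. van Brummelen. Preconditioning immersed isogeometric finite element methods with application to flow problems. arXiv:1708.03519.

[10] C. de Boor. *A Practical Guide to Splines*, revised edition. Springer, 2001.

## Appendix A Bounds for the penalty term

### A.1 Poincaré inequalities

Testing (2.1) with the coordinate functions gives $\beta_T\gtrsim|\Gamma_T^D|$ in cell units. By Assumption 3, $\Gamma^D$ meets the grid planes in a set of surface measure zero. Its total measure is $\simeq h^{1-d}$, and it meets $O(h^{1-d})$ cells. So the cells with $|\Gamma_T^D|\ge c_0$ carry at least half of $\Gamma^D$, for some fixed $c_0>0$.

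In physical units, the penalty parameter is therefore bounded below on a subset of $\Gamma$ whose measure is bounded below. The Poincaré and trace inequalities give $\|v\|^2_{H^1(\Omega)}\lesssim\mathcal F(v,v)$. On a boundary strip of physical width $O(h)$, we also have $\|v\|^2_{L^2(\Omega\cap U)}\lesssim h\|v\|^2_{H^1(\Omega)}$. Rescaling to cell units yields (4.1).

### A.2 Bounds on one cell

Let $N$ be a cube that meets $\overline{\Gamma^D}$. Let $T$ be a cell that meets $\Gamma^D$, such that $T$ and the cell $T^-=T-e_d$ below it lie in $N$. Apply Lemma 6 to $\overline T$, and put $\ell_j=|I_j|$. Since $|\nabla f|=1$, we have $\ell_d\gtrsim\hat\mu$.

The surface $\Gamma\cap T$ is a graph of bounded slope over a subset of $\prod_{j<d}I_j$. Thus $|\Gamma_T^D|\lesssim\prod_{j<d}\ell_j$. The supremum of a polynomial on $\prod I_j$ is bounded by a constant times its root mean square on the inner box of Lemma 6. Applying this to the components of $\nabla v$ in (2.1) gives

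$$
\beta_T\lesssim\ell_d^{-1},\qquad
\omega_T:=\beta_T|\Gamma_T^D|\lesssim\frac{\ell_1\cdots\ell_{d-1}}{\ell_d} .
\tag{A.1}
$$

Let $K_0$ be the part of the bottom face of $T$ that lies in $\overline\Omega$. Every point of $\Gamma_T^D$ is joined to $K_0$ by a vertical segment in $\overline\Omega$ of length at most $\ell_d$. Integrating along these segments gives, for every spline $w$,

$$
\Pi_T(w)\lesssim\|\partial_dw\|^2_{L^2(\Omega\cap T)}+\omega_T\sup_{K_0}|w|^2 .
\tag{A.2}
$$

Because $K_0\ne\emptyset$ and $-\partial_df\ge1/2$, the set $\Omega\cap T^-$ contains a cube of fixed size. Therefore

$$
\|w\|_{W^{1,\infty}(T^-)}+\max_{\alpha:\ \phi_\alpha|_{T^-}\ne0}|c_\alpha|\lesssim\|w\|_{L^2(\Omega\cap T^-)},
\tag{A.3}
$$

where $c_\alpha$ are the coefficients of $w$. In particular, whenever $\omega_T\lesssim h^{-1}$,

$$
\Pi_T(w)\lesssim h^{-1}\|w\|^2_{H^1(\Omega\cap(T\cup T^-))} .
\tag{A.4}
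$$

For $d=3$, Lemma 6 gives $\ell_3\gtrsim h\ell_1\ell_2$. For $d=2$ with $J=\emptyset$, it gives $\ell_2\gtrsim h\ell_1$. In both cases $\omega_T\lesssim h^{-1}$.

Apply (A.4) to each of the boundedly many $v_\sigma$ that are nonzero on $T$. Then use Proposition 7 on $T$ and $T^-$, which for small $h$ are not of type IV. This bounds the contribution of all such cells to (4.2).

### A.3 Small caps in two dimensions

It remains to consider $d=2$ and $N=N_T$ with $J=\{1\}$. Let the bottom of $T$ be $x_2=0$. Let $I=\{x_1\in N_1:f(x_1,0)>0\}$, an interval of length $\ell$.

At the midpoint of $I\cap T_1$, the bound $-\partial_1^2f\gtrsim h$ gives $f(\cdot,0)\gtrsim h\ell_1\ell$. Hence

$$
\omega_T\lesssim\frac1{h\ell}.
$$

If $\ell\ge1$, estimate (A.4) applies. Suppose therefore that $\ell<1$.

At most two cells of $N$ above the line $x_2=0$ meet $\Omega$, and we call them the cap cells. The cells below the line have $\ell_2\simeq1$, so (A.4) applies to them. Let $\Pi$ and $\omega$ be the sums of $\Pi_{T'}$ and $\omega_{T'}$ over the cap cells. Then $\omega\lesssim1/(h\ell)$. Let $U_0$ be the union of the cap cells and the cells directly below them.

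Choose a point $a\in\overline I\times\{0\}$ in the closure of every cap cell. From (A.2), (A.3) and $\omega\ell^2\lesssim h^{-1}$, we obtain

$$
\Pi\big(w-w(a)\big)\lesssim h^{-1}\|w\|^2_{H^1(\Omega\cap U_0)} .
\tag{A.5}
$$

Call $\phi_\alpha$ *heavy* if $\varepsilon h\,\omega\,\phi_\alpha(a)^2\ge1$. For a heavy function put $\bar\phi_\alpha=\phi_\alpha/\phi_\alpha(a)$, so that

$$
h^{-1}\|\bar\phi_\alpha\|^2_{H^1(\Omega)}\lesssim\varepsilon\omega .
$$

The difference of two such functions vanishes at $a$. By (A.4) and (A.5),

$$
\|\bar\phi_\alpha-\bar\phi_\beta\|_{\mathcal F}^2\lesssim\varepsilon\omega .
$$

On the other hand,

$$
\omega=\Pi(1)\le2\Pi(\bar\phi_\alpha)+2\Pi(\bar\phi_\alpha-1)\le2\Pi(\bar\phi_\alpha)+C\varepsilon\omega,
$$

so $\|\bar\phi_\alpha\|_{\mathcal F}^2\gtrsim\omega$. For $\varepsilon$ small in terms of $\gamma$, all heavy functions therefore lie in one group of any admissible partition.

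If $\phi_\alpha(a)\neq0$ and $\phi_\alpha$ is not heavy, then (A.3) gives

$$
\omega\,c_\alpha^2\phi_\alpha(a)^2\lesssim_\varepsilon h^{-1}\|v\|^2_{L^2(\Omega\cap U_0)} .
$$

Each value $v_\sigma(a)$ is either a sum of such non-heavy terms $c_\alpha\phi_\alpha(a)$, or $v(a)$ minus such a sum. Using (A.5) for $v$, we conclude that

$$
\omega\,v_\sigma(a)^2\lesssim_\varepsilon\omega\,v(a)^2+h^{-1}\|v\|^2_{L^2(\Omega\cap U_0)}
\lesssim\Pi(v)+h^{-1}\|v\|^2_{H^1(\Omega\cap U_0)} .
$$

Finally, $\Pi(v_\sigma)\le2\omega\,v_\sigma(a)^2+2\Pi(v_\sigma-v_\sigma(a))$. The last term is bounded by (A.5) and Proposition 7. Only boundedly many groups are nonzero on the cap cells, so summation completes the proof of (4.2).

## Appendix B Generic orientations

The following facts about projections of smooth surfaces are classical consequences of Sard's theorem. We include the argument for completeness. Each axis of a uniformly random orientation is uniformly distributed on the sphere, so it suffices to exclude a null set of unit vectors $e$.

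Assumption 1 says that the vectors $\pm e_j$ are regular values of the Gauss map. This holds almost everywhere by Sard's theorem. For $d=2$, it implies Assumption 2.

For $d=3$, consider the three-dimensional manifold

$$
X=\{(x,e)\in\Gamma\times S^2:\nabla F(x)\cdot e=0\}
$$

and the projection $\varpi(x,e)=e$. Its tangent vectors $(\dot x,\dot e)$ satisfy $D^2F[e,\dot x]+\nabla F\cdot\dot e=0$.

Let $X_0\subset X$ be the closed set on which $D^2F[e,\cdot]$ vanishes on the tangent plane of $\Gamma$. On $X_0$, every tangent vector has $\dot e\perp\nabla F$. So $X_0$ consists of critical points of $\varpi$, and $\varpi(X_0)$ is a null set.

On $X\setminus X_0$, put $q=D^2F[e,e]$. At a zero of $q$, rotating $e$ within the tangent plane changes $q$ at a nonzero rate. Hence $Y=\{q=0\}\setminus X_0$ is a two-dimensional manifold.

If in addition $D^3F[e,e,e]=0$, then $(e,0)$ is a nonzero tangent vector of $Y$ that $d\varpi$ maps to zero. Such points are critical for $\varpi|_Y$, so their image is again a null set. Every direction that violates Assumption 2 belongs to one of these two null sets.
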